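# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF ADAPTIVE NEAREST NEIGHBOUR DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Chen and Wang (1994) showed that nearest neighbour discrimination attains the Bayes risk in the limit when the number of neighbours is selected by cross-validation. This note derives their theorem from Hoeffding's inequality and two counting arguments, without covering the space by cells or cones. Two of the three original hypotheses turn out to be unnecessary, and the third is relaxed to continuity. The same proof answers their question about the range of the selection.

*AMS Subject Classifications:* Primary 62H30, Secondary 62G20.

*Key words and phrases:* Bayes risk, cross-validation, deleted estimate, nearest neighbour discrimination, strong consistency.

## 1. Introduction, Procedure and Result.

Let $(X,\theta)$ be a random pair. The observation $X$ lies in a separable metric space $(S,\rho)$ and has Borel law $\mu$, and the class $\theta$ lies in $\{1,\dots,M\}$. The main example is $S=R^d$ with any distance that induces the usual topology. The training sample $Z^n=((X_i,\theta_i),\ i\le n)$ consists of the first $n$ terms of a sequence of independent copies of $(X,\theta)$, independent of $(X,\theta)$ itself. Put $P_u(x)=P(\theta=u\mid X=x)$. No rule for guessing $\theta$ from $X$ has error probability below the Bayes risk

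$$R^*=1-E\max_u P_u(X). \tag{1}$$

For $k\le n$, let $N_{n,k}(x)$ be the set of indices of the $k$ points among $X_1,\dots,X_n$ closest to $x$. At equal distances the smaller index is preferred. The $k$-NN rule $\theta_n^{(k)}(x)$ returns a most frequent class among $\theta_i$, $i\in N_{n,k}(x)$.

A tied vote is settled by a fixed convention or by lot. In the latter case, the lots used in classifying $X_j$ (or $X$) are regarded as an additional independent coordinate of that observation and are left out of the notation. They may be drawn afresh for each $n$ and $k$.

The conditional error probability of the rule and its deleted (leave-one-out) estimate are

$$r_n^{(k)}=P\big(\theta_n^{(k)}(X)\ne\theta\mid Z^n\big),\qquad L_n^{(k)}=\frac1n\sum_{j=1}^n I\big(\theta_{jn}^{(k)}\ne\theta_j\big), \tag{2}$$

where $\theta_{jn}^{(k)}$ is the $k$-NN decision at $X_j$ based on the other $n-1$ pairs. Always $r_n^{(k)}\ge R^*$.

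The rule goes back to Fix and Hodges (1951) and Cover and Hart (1967). For deterministic sequences of $k$ in Euclidean space, strong consistency is treated by Devroye (1982) and by Devroye, Györfi, Krzyżak and Lugosi (1994). Rogers and Wagner (1978) bounded the mean square of $L_n^{(k)}-r_n^{(k)}$. Exponential inequalities for $L_n^{(k)}$, with constants depending on the dimension, are given by Devroye and Wagner (1979), Devroye, Györfi and Lugosi (1996, Chapter 24) and Celisse and Mary-Huard (2018). For regression, the cross-validated choice of $k$ is studied by Li (1984) and Azadkia (2019).

The adaptive procedure uses an order $k^*=k^*(Z^n)\in\{1,\dots,C_n\}$ such that

$$L_n^{(k^*)}=\min_{1\le k\le C_n}L_n^{(k)}. \tag{3}$$

We allow any nonrandom positive integers $C_n$ that satisfy, for some $a>0$,

$$\log n\le C_n^{\,a}\quad\text{for all large } n,\qquad C_n=o(n/\log n). \tag{4}$$

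**THEOREM.** *Suppose that $P_1,\dots,P_M$ are continuous and that (4) holds. Then $r_n^{(k^*)}\to R^*$ a.s., and*

$$\lim_{n\to\infty}P\big(\theta_n^{(k^*)}(X)\ne\theta\big)=R^*, \tag{5}$$

$$\lim_{n\to\infty}L_n^{(k^*)}=R^*\qquad\text{a.s.} \tag{6}$$

Chen and Wang (1994) obtain (5) and (6) in $R^d$ for the largest minimizer in (3), with $C_n=\lfloor(\log n)^{\sigma_0}\rfloor$ and $0<\sigma_0<1$. They assume (i) a positive continuous density with a tail condition, (ii) Lipschitz functions $P_u$, and (iii) a nondegeneracy condition on the $P_u$. Their $C_n$ satisfies (4) with $a=2/\sigma_0$, and (ii) implies continuity. Their theorem is therefore a special case of the one above.

## 2. Proof of the Theorem.

There are two lemmas. Apart from the strong law of large numbers and basic integration theory, they use only the inequality of Hoeffding (1963): if $Y_1,\dots,Y_m$ are independent with values in $[0,1]$ and $\varepsilon>0$, then

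$$P\Big(\Big|\sum_{i=1}^m (Y_i-EY_i)\Big|>m\varepsilon\Big)\le 2e^{-2m\varepsilon^2}. \tag{7}$$

**LEMMA 1.** *If $C_n=o(n/\log n)$, then*

$$\Delta_n:=\max_{1\le k\le C_n}\big|L_n^{(k)}-r_n^{(k)}\big|\to0\qquad\text{a.s.}$$

**PROOF.** Fix $\varepsilon>0$ and put $m=\lceil 2\varepsilon^{-2}\log n\rceil$. Take $n$ so large that $m+C_n\le n$, and let $k\le C_n$. For an $m$-element set $B\subset\{1,\dots,n\}$, let $g_B$ be the $k$-NN rule based on the pairs with indices outside $B$. Put

$$r_B=P\big(g_B(X)\ne\theta\mid Z^n\big),\qquad H_B=\frac1m\sum_{j\in B}I\big(g_B(X_j)\ne\theta_j\big).$$

Hold the sample fixed, and write $\operatorname{Av}$ for the average over all such $B$.

For any $x$, the proportion of sets $B$ that meet $N_{n,k}(x)$ is at most $km/n$. For all other $B$ we have $g_B(x)=\theta_n^{(k)}(x)$. Integration over $(X,\theta)$ gives

$$\big|\operatorname{Av} r_B-r_n^{(k)}\big|\le km/n. \tag{8}$$

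Next, $\operatorname{Av}H_B$ can be computed by averaging $I(g_B(X_j)\ne\theta_j)$ first over the sets $B\ni j$ and then over $j$. Among the sets $B\ni j$, the proportion that also contain the index of one of the $k$ other sample points nearest to $X_j$ is at most $k(m-1)/(n-1)\le km/n$. For all other $B\ni j$ we have $g_B(X_j)=\theta_{jn}^{(k)}$. Hence

$$\big|\operatorname{Av} H_B-L_n^{(k)}\big|\le km/n. \tag{9}$$

Let $F_{n,k}$ be the proportion of sets $B$ with $|H_B-r_B|>\varepsilon$. By (8) and (9), for every sample,

$$\big|L_n^{(k)}-r_n^{(k)}\big|\le 2C_nm/n+\varepsilon+F_{n,k}. \tag{10}$$

Given the pairs outside $B$, the variable $H_B$ is an average of $m$ independent indicators with mean $r_B$. So (7) yields $EF_{n,k}\le 2n^{-4}$. Thus $\sum_n\sum_{k\le C_n}F_{n,k}$ has finite expectation, and $\max_{k\le C_n}F_{n,k}\to0$ a.s. Since $C_nm/n\to0$, (10) gives $\limsup\Delta_n\le\varepsilon$ a.s. Let $\varepsilon\downarrow0$ along a sequence. ∎

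**LEMMA 2.** *Under the hypotheses of the theorem, $r_n^{(C_n)}\to R^*$ a.s.*

**PROOF.** Fix $x$ in the support of $\mu$ and write $N_{n,k}=N_{n,k}(x)$. We first count the *distinct* sets in the family

$$\mathcal N_k=\{N_{n,k}:\ k\le n\le\exp(k^a)\}.$$

A new set can appear at time $n$ only if $n\in N_{n,k}$. This has probability at most $k/n$, by the symmetry of $X_1,\dots,X_n$ and because the index $n$ loses every distance tie. Therefore

$$E|\mathcal N_k|\le\sum_{n\le\exp(k^a)}\frac kn\le k(1+k^a). \tag{11}$$

Fix a class $u$ and $\varepsilon>0$. Call $N\in\mathcal N_k$ *bad* if

$$\Big|\sum_{i\in N}\big(I(\theta_i=u)-P_u(X_i)\big)\Big|>k\varepsilon.$$

Given $X_1,X_2,\dots$, the families $\mathcal N_k$ are fixed, and the indicators $I(\theta_i=u)$ are independent with means $P_u(X_i)$. By (7) and (11), the expected number of bad sets in all the families together is at most

$$\sum_{k\ge1}2k(1+k^a)e^{-2k\varepsilon^2}<\infty.$$

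So almost surely there are only finitely many. By (4), $C_n\to\infty$ and $N_{n,C_n}\in\mathcal N_{C_n}$ for large $n$. Since $\varepsilon$ is arbitrary,

$$\frac1{C_n}\sum_{i\in N_{n,C_n}}\big(I(\theta_i=u)-P_u(X_i)\big)\to0\qquad\text{a.s.} \tag{12}$$

Every ball about $x$ has positive probability and $C_n/n\to0$. By the strong law, each such ball almost surely contains at least $C_n$ of $X_1,\dots,X_n$ for all large $n$. Hence $\max\{\rho(x,X_i): i\in N_{n,C_n}\}\to0$ a.s. By continuity and (12), the share of the vote won by each class $u$ tends a.s. to $P_u(x)$.

Let $A_n$ be the set of points $y$ at which some most frequent class in the $C_n$-NN vote fails to maximize $P_u(y)$. As there are finitely many classes, we have shown that $I(x\in A_n)\to0$ a.s. for each $x$ in the support. By separability, the support has $\mu$-measure one. Fubini's theorem and bounded convergence now give

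$$0\le r_n^{(C_n)}-R^*\le\mu(A_n)\to0\qquad\text{a.s.}\qquad ∎$$

To finish the proof of the theorem, note that (3) and the definition of $\Delta_n$ give

$$R^*\le r_n^{(k^*)}\le L_n^{(k^*)}+\Delta_n\le L_n^{(C_n)}+\Delta_n\le r_n^{(C_n)}+2\Delta_n. \tag{13}$$

By the two lemmas, the last member tends to $R^*$ a.s. and $\Delta_n\to0$ a.s. This proves $r_n^{(k^*)}\to R^*$ a.s. and (6). Since $k^*$ is a function of $Z^n$, the probability in (5) equals $Er_n^{(k^*)}$, and (5) follows by bounded convergence. ∎

## 3. Discussion.

*Comparison with other proofs.* Chen and Wang use six lemmas. They introduce the limiting risks for fixed $k$, expand the voting probabilities, partition the space into rectangles, split the neighbourhoods into disjoint families by a lemma quoted from elsewhere, and prove $k^*\to\infty$. None of these steps is needed here.

For Euclidean distance, the shortest alternative known to me is to insert two published theorems into the standard chain (13): the inequality of Devroye and Wagner (1979) and a strong consistency theorem for deterministic $k$. The work then lies inside those theorems. The first rests on a geometric bound for the number of points that can share a near neighbour. The bounded-difference argument in Devroye, Györfi and Lugosi (1996, Theorem 24.4) needs the same kind of bound, supplied by Stone's cone lemma. The bound of Rogers and Wagner (1978) is free of geometry, but it has order $1/n$, which is not summable and does not by itself give (6). Lemma 1 never asks how many points have a given neighbour. It uses only that each point has $k$ neighbours.

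*Sources of the ideas.* Averaging hold-out bounds over splits of the sample is an established device; see Blum, Kalai and Langford (1999) and Cornec (2010). The closest precedent for Lemma 1 is Bax, Weng and Tian (2014). They average over all validation sets to get dimension-free bounds for a different estimate of the $k$-NN error, and (8) is essentially the simplest case of their argument. The step added here is (9), which ties the average to the deleted estimate for every sample.

In Euclidean space the conclusion of Lemma 2 is known; Devroye (1982) proves pointwise strong consistency under a growth condition of the type $k/\log\log n\to\infty$. Applying the Borel–Cantelli argument only at the times when a record changes is an idea found in Barndorff-Nielsen (1961), on which Devroye draws. The count (11) is a crude form of that idea, sufficient under (4). The shrinking of the neighbourhoods is the argument of Cover and Hart (1967).

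*The distance.* Chen and Wang state no condition on $\rho$, but their estimates for balls and rectangles treat it as comparable to Euclidean distance. Separability is weaker than this, and it cannot simply be omitted. On $R^d$, take $\rho(x,y)=1+\|x\|+\|y\|$ for $x\ne y$. Every $P_u$ is then Lipschitz, yet all points outside the sample have the same neighbours. If $X$ has a density, (5) fails for this distance unless a constant rule attains $R^*$.

*The range of $k$.* Chen and Wang close by asking whether $\sigma_0\ge1$ must be excluded. It need not be: $C_n=\lfloor(\log n)^{\sigma_0}\rfloor$ satisfies (4) for every $\sigma_0>0$, and so does $C_n=\lfloor n^\gamma\rfloor$ for every $0<\gamma<1$.
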